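# Complementary Slackness for Packing and Covering Polyhedra with Infinite Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher, Toriello and Vielma proved that infinite packing and covering programs have complementary solutions when every row and every column has finite support. We allow both to be infinite. We require instead that every ray in the support graph be dominated by finitely many vertices, all rows or all columns, and we keep their bound on the ratios of the data. For integer data and index sets of any cardinality, we obtain an integral complementary pair, provided that suitable finite subproblems have integral optimal solutions. For countable systems with real data, we obtain feasible pairs whose total violation of complementary slackness is arbitrarily small; it cannot always be made zero. For totally unimodular matrices, the graph condition amounts to excluding a subdivided infinite clique.

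## 1 Introduction

In an infinite packing or covering program, all reasonable solutions may have infinite objective value. Complementary slackness still makes sense in this situation, and it serves as a definition of optimality. Rademacher, Toriello and Vielma [15, Theorem 11] showed that complementary pairs exist, and inherit discrete values from finite truncations, if each row and each column of the matrix has finitely many non-zero entries. They proposed removing this restriction for programs with discrete structure, possibly by methods from infinite graph theory.

The obstacle is that infinite sums are not continuous. A column may be saturated in every finite truncation, by rows that move further and further out, and carry no load in the limit. In this paper we overcome the obstacle for matrices whose support graph has *finitely dominated rays*: each ray is dominated by only finitely many vertices, all rows or all columns. In such a matrix every row and every column may be infinite. Under this condition and the boundedness assumption of [15], Theorem 12 gives two conclusions.

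- For integer data, of any cardinality, there is an exactly complementary integral pair whenever suitable finite subproblems have integral optimal solutions.
- For countable real data, there are feasible pairs with arbitrarily small total complementarity gap. In particular, there is no duality gap.

The theorem of [15], for positive costs and demands, is a special case. If the rows are finite, no ray is dominated, and each finite set of columns supports finitely many rows, the finite subproblems we need are exactly the truncations used there. In other cases we need more of them.

The simplest consequence concerns totally unimodular matrices. If the support graph contains no subdivision of $K_{\aleph_0}$, then an integral complementary pair exists for all positive integer data satisfying the boundedness assumption (Theorem 20). Examples show that the subdivision hypothesis cannot be dropped, and that the conclusion for real data cannot be made exact or extended to uncountable systems. We do not know whether the clause "all rows or all columns" is needed in general. For row-finite, column-finite and totally unimodular matrices it is automatic once each ray has finitely many dominating vertices.

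Section 2 fixes notation and discusses earlier results. Section 3 states and proves the duality theorem, and Section 4 applies it to totally unimodular matrices and hypergraphs.

## 2 Definitions and Previous Work

A sum of non-negative terms is the supremum of its finite subsums. We use $0\cdot\infty=0$ and write $a\wedge b=\min\{a,b\}$.

**Definition 1** (Packing-Covering Pair). Let $I,J$ be disjoint sets, let $A\in\mathbb R_+^{I\times J}$ have no zero row, and let $b\in\mathbb R^I$ and $c\in\mathbb R^J$ be positive. The associated programs are

$$(P)\quad \inf\Big\{\sum_j c_jx_j:\ Ax\ge b,\ x\ge0\Big\},\qquad (D)\quad \sup\Big\{\sum_i b_iy_i:\ A^Ty\le c,\ y\ge 0\Big\}.$$

For real or integer solutions, positivity loses nothing under Assumption 2 below. A row with $b_i=0$ can be deleted. A column with $c_j=0$ can be given a large value and deleted together with its rows.

We treat rows and columns alike. Put $V=I\cup J$, $\theta_i=b_i$ and $\theta_j=c_j$. Extend $A$ symmetrically to $V\times V$, with zeros on $I\times I$ and $J\times J$. For $z=(x,y)\in\mathbb R_+^V$ and $X\subseteq V$, the *load* of $X$ on $v$ is
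$$\ell_v^X(z)=\sum_{w\in X}a_{vw}z_w .$$
We write $\ell_v$ for $\ell_v^V(z)$.

**Definition 2** (Gap). The *gap* of a feasible pair is
$$\Delta(x,y)=\sum_{j\in J}x_j(c_j-\ell_j)+\sum_{i\in I}y_i(\ell_i-b_i).$$
The pair is *CS optimal* in the sense of [15] precisely when $\Delta(x,y)=0$.

**Definition 3** (Support Graph). The graph $\Gamma$ has vertex set $V$ and an edge $ij$ whenever $a_{ij}>0$. A *ray* is a one-way infinite path. A vertex $v$ *dominates* a ray if no finite set of other vertices separates $v$ from a tail of the ray.

A vertex of finite degree dominates no ray. A graph contains a subdivision of $K_{\aleph_0}$ if and only if some ray has infinitely many dominating vertices. Indeed, the branch vertices of a subdivision dominate a common ray, and conversely a subdivision can be built greedily from infinitely many dominating vertices.

Throughout, $F,G\subseteq\mathbb R$ are closed sets containing $0$. For finite $U\subseteq J$, let $I(U)$ be the set of rows supported in $U$. The *truncation* at $U$ is the pair obtained by keeping only the columns $U$ and the rows $I(U)$. A finite pair is *solvable* if its covering and packing programs have optimal solutions with entries in $F$ and $G$, respectively. The result we extend reads as follows for our data.

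**Theorem 4** ([15, Theorem 11]). *If $A$ is row-finite and column-finite and every truncation is solvable, then there is a CS optimal pair in $F^J\times G^I$.*

Its compactness proof goes back to Aharoni and Holzman [4]. Related results for countable programs are due to Romeijn, Smith and Bean [16]. Infinite degrees have been handled for special structures, including matchings and covers in graphs [1, 5, 6] and disjoint paths [3]. Those theorems allow subdivided infinite cliques, so they are not consequences of ours, but they do not apply to general matrices. For hypergraphs, complementary pairs need not exist [4]; see [11] for recent counterexamples of rank three. Holzman [12] characterized the hypergraphs for which the fractional matching and covering values agree hereditarily. That result concerns values rather than complementary slackness.

We use two facts about infinite graphs. A rooted spanning tree is *normal* if the ends of every edge are comparable in the tree order.

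**Theorem 5** (Halin [9]). *A connected graph with no subdivision of $K_{\aleph_0}$ has a normal spanning tree.*

**Theorem 6** (Schmidt [17]). *Rayless graphs can be assigned ordinal ranks so that every infinite rayless graph has a finite vertex set whose deletion leaves only components of smaller rank.*

The fixed point and top-down construction in Lemma 16 adapt the idea by which Rabern, Rabern and Macauley [14] show that trees support no reference paradoxes. Normal trees of graphs without a subdivided infinite clique were studied by Diestel [8], and Berger [7] proved the existence of unfriendly partitions for the same class of graphs.

## 3 LP Duality

We first record what a small gap means.

**Lemma 7.** *Every feasible pair satisfies $\sum_jc_jx_j=\sum_ib_iy_i+\Delta(x,y)$. If $x'$ is feasible and differs from $x$ in finitely many coordinates, then $\sum_jc_j(x_j'-x_j)\ge-\Delta(x,y)$.*

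*Proof.* The identity follows from $\sum_jx_j\ell_j=\sum_iy_i\ell_i$. For the inequality, assume $\Delta(x,y)<\infty$ and write the sum as
$$\sum_j(c_j-\ell_j)(x'_j-x_j)+\sum_{i:\,y_i>0}y_i\big((Ax')_i-(Ax)_i\big).$$
Now use $x'\ge0$ and $Ax'\ge b$. $\square$

Our first assumption replaces row and column finiteness. The second is taken from [15], and is automatic when all rows and columns are finite.

**Assumption 1.** Every ray of $\Gamma$ is dominated by finitely many vertices, and these are all rows or all columns.

**Assumption 2.** The numbers $g_j=\sup_{i:a_{ij}>0}b_i/a_{ij}$ and $h_i=\sup_{j:a_{ij}>0}c_j/a_{ij}$ are finite, where $\sup\varnothing=0$.

**Example 8.** Let $I$ and $J$ be copies of $\mathbb N$, let $b=c=\mathbf 1$, and let $a_{ij}=1$ if $j\ge i$ and $a_{ij}=0$ otherwise. This interval matrix is totally unimodular and column-finite, and Assumption 2 holds. Every feasible $x$ has infinite sum, while $\sum_iy_i\le1$. Thus every feasible pair has infinite gap. Here infinitely many rows dominate a common ray.

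**Example 9.** Take one variable $x$ of cost $1$ and the constraints $x\ge i/(i+1)$ for $i\geq 1$. The support graph is a star, and both assumptions hold. No constraint is ever tight, so every feasible pair has positive gap. In a disjoint union of uncountably many copies, every feasible pair has infinite gap.

Truncations never contain an infinite row, so we need a larger supply of finite problems.

**Definition 10** (Residual Pair). Let $U\subseteq J$ and $L\subseteq I$ be finite, and let $\bar x\in F^{J\setminus U}$ and $\bar y\in G^{I\setminus L}$ be non-negative. Set
$$b_i'=b_i-\sum_{j\notin U}a_{ij}\bar x_j\quad(i\in L),\qquad c_j'=c_j-\sum_{i\notin L}a_{ij}\bar y_i\quad(j\in U).$$
If $b'$ and $c'$ are positive and the $L\times U$ submatrix has no zero row, these data form a *residual pair*.

**Assumption 3.** At least one of the following holds.

a) Every residual pair is solvable.

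b) $A$ is row-finite, every $I(U)$ is finite, and every residual pair with $L=I(U)$ is solvable.

c) $A$ is row-finite, every $I(U)$ is finite, no ray of $\Gamma$ is dominated, and every truncation is solvable.

When $F=G=\mathbb R$, condition a) always holds. The pairs in b) are truncations with reduced costs.

**Example 11.** Start with the vertex cover program of a triangle, with unit data, and add to each row infinitely many new columns of cost $2$. The support graph is rayless and every truncation has no rows. The optimal value is $3/2$, so there is no integral CS optimal pair. Hence truncations alone do not suffice once rows are infinite.

**Theorem 12.** *Suppose Assumptions 1, 2 and 3 hold.*

*i) If $A,b,c$ are integral and $F,G\subseteq\mathbb Z$, then there is a CS optimal pair in $F^J\times G^I$. The sets $I$ and $J$ may have any cardinality.*

*ii) Suppose $I$ and $J$ are countable, $F=\mathbb R$ unless $A$ is row-finite, and $G=\mathbb R$ unless $A$ is column-finite. Then for every $\varepsilon>0$ there is a feasible pair in $F^J\times G^I$ with $\Delta(x,y)<\varepsilon$.*

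We deduce the theorem from a compactness principle for variables with finitely many values, Proposition 14.

### 3.1 Regrets and Layouts

For each $v\in V$, fix $M_v>0$ and a finite set $Z_v$ with $\{0,M_v\}\subseteq Z_v\subseteq[0,M_v]$. Put $Z=\prod_vZ_v$. We work in one of two settings.

- In the *countable setting*, $V$ is countable and $\Lambda=\mathbb R_+$.
- In the *integer setting*, $A$, $\theta$ and the sets $Z_v$ are integral and $\Lambda=\mathbb Z_+$.

Whenever we make a family of approximations, we choose the errors to have an arbitrarily small sum. This is possible in the countable setting. In the integer setting all quantities involved lie in $\mathbb Z_+\cup\{\infty\}$, so errors below $1$ vanish.

Let $\alpha_i(\tau)=\tau$ for rows and $\alpha_j(\tau)=M_j-\tau$ for columns. The value with $\alpha_v=0$ is called *neutral*. For $e\in(-\infty,\infty]$, define
$$\rho_v(\tau,e)=\alpha_v(\tau)\,e^++(M_v-\alpha_v(\tau))\,e^-.$$
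The *regret* of $v$ is $R_v(z)=\rho_v(z_v,\ell_v(z)-\theta_v)$, and $R_W=\sum_{v\in W}R_v$. For a feasible pair in $Z$, the total regret $R_V$ is the gap.

The function $\rho_v$ is $M_v$-Lipschitz in $e$. For $r\in\Lambda$ and a non-empty family $\lambda_k\in\Lambda\cup\{\infty\}$, it satisfies
$$\rho_v\Big(\tau,\sum_k\lambda_k-r\Big)=\min\Big\{\sum_k\rho_v(\tau,\lambda_k-r_k):\ r_k\in\Lambda,\ \sum_kr_k=r\Big\}.\tag{1}$$
The inequality $\le$ is subadditivity of $e^+$ and $e^-$. Equality holds when the $r_k$ are chosen so that all the differences $\lambda_k-r_k$ have the same sign.

A *layout* is a rooted tree $T$ with a partition of $V$ into finite *blocks* $B_t$, $t\in T$, such that adjacent vertices lie in blocks of comparable nodes. The root is the least node, and its block is empty. Put $V_t=\bigcup_{s\ge t}B_s$, and let $N_t$ be the set of neighbours of $V_t$ outside $V_t$. The set $N_t$ lies in the blocks below $t$, so it is finite. A *branch* is a ray of $T$ starting at the root. A vertex *persists* on a branch if it belongs to $N_t$ for all but finitely many $t$ on the branch.

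A layout is *fine* if its non-root blocks are singletons. It is *coarse* if each non-root block contains exactly one column, the columns of each row lie on a chain, and each row is in the block of its highest column. In a coarse layout, $N_t\subseteq J$.

**Lemma 13.** *Under Assumption 1 there is a fine layout in which, on each branch, finitely many vertices persist, all rows or all columns. If $A$ is row-finite and every $I(U)$ is finite, there is also a coarse layout with this property. In both layouts, no vertex persists if no ray of $\Gamma$ is dominated.*

*Proof.* Take normal spanning trees of the components of $\Gamma$, by Theorem 5, and attach their roots to a new root. For non-root $t$ on a branch, $V_t$ is connected, contains a tail of the branch, and avoids any given finite set once $t$ is high enough. Thus persisting vertices dominate that tail.

For the coarse layout, let $\Gamma'$ be the graph on $J$ in which two columns are adjacent if they share a row. A ray $R$ of $\Gamma'$ lifts to a walk in $\Gamma$. Since rows are finite, the walk visits each vertex finitely often, and so contains a ray $R'$.

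Suppose $v$ dominates $R$ in $\Gamma'$, and let $D\subseteq V\setminus\{v\}$ be finite. There is a path in $\Gamma'$ from $v$ to an arbitrarily late vertex of $R$ that avoids all columns other than $v$ lying in $D$ or in a row of $D$. It lifts to a walk in $\Gamma-D$. Hence $v$ dominates $R'$ in $\Gamma$.

We can therefore apply the first paragraph to $\Gamma'$. The columns of a row form a clique, so they lie on a chain, and we place the row in the block of the highest one. The blocks are finite because the sets $I(U)$ are. $\square$

Fix such a layout. In a fine layout, every subset of $V_t$ is *admissible at $t$*. In a coarse layout, the admissible sets are $\varnothing$ and the unions of the blocks of subtrees with least node $t$.

A *problem* is a triple $(u,W,\zeta)$ with $u\in T$, $W$ admissible at $u$, and $\zeta\in Z$. In a coarse layout we also require $\zeta$ to be neutral on $N_u$. The problem is *finite* if $W$ is. Its *value* is
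$$\inf\{R_W(z):\ z\in Z,\ z=\zeta\text{ outside }W\}.$$

**Proposition 14** (Compactness). *Let $\eta\ge0$. If every finite problem has value at most $\eta$, then $\inf_{z\in Z}R_V(z)\le\eta$. If no vertex persists on any branch, it is enough to assume this for the finite problems in which $u$ is the root and $\zeta=0$.*

### 3.2 Models and Profiles

We describe each set $V_t$ by its behaviour on its finite boundary.

A *game* consists of a set $W\subseteq V$ and non-empty sets $Y_v\subseteq Z_v$, where $Y_v$ is a singleton for $v\notin W$. We only consider nodes $t$ at which $W\cap V_t$ is admissible, and we put $S_t=N_t\cap W$. A *state* at $t$ is a pair $\sigma=(\pi,r)$ with $\pi_v\in Y_v$ and $r_v\in\Lambda\cap[0,\theta_v]$ for $v\in S_t$. The number $r_v$ is the share of $\theta_v$ assigned to $V_t$. The states at $t$ form a compact space.

A *model* at $t$ is a pair $\omega=(X,\xi)$, where $X\subseteq W$ is admissible at $t$ and $\xi\in\prod_{v\in V_t\setminus X}Z_v$. It is *finite* if $X$ is. A *configuration* of $\omega$ is a vector $z$ on $V_t\cup N_t$ that equals $\xi$ on $V_t\setminus X$ and has $z_v\in Y_v$ elsewhere. Its *cost* is
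$$E_\omega(z,r)=\sum_{v\in X}R_v(z)+\sum_{v\in S_t}\rho_v\big(z_v,\ell_v^{V_t}(z)-r_v\big).$$
The *profile* $f_\omega(\pi,r)$ is the infimum of the cost over configurations with $z|_{S_t}=\pi$. The *full model* has $X=W\cap V_t$, with $\xi$ given by the singletons $Y_v$. The *null model* is $(\varnothing,0)$.

A function $f$ from states to $\Lambda\cup\{\infty\}$ is *regular* if
$$f(\pi,r)\le f(\pi,r')+\sum_vM_v|r_v-r_v'|$$
for all $\pi,r,r'$. Profiles are regular. By equicontinuity, a pointwise convergent net of uniformly bounded regular functions converges uniformly.

A *piece* is a subtree $Q$ of $T$. Let $t$ be its least node and $P$ the union of its blocks. Its *exits* are the nodes outside $Q$ whose parent is in $Q$. Given regular functions $f_s$ at the exits, define
$$(C_Qf)(\pi,r)=\inf\Big\{\sum_{v\in(P\cap W)\cup S_t}\rho_v\big(z_v,\ell_v^*(z)-r_v^*\big)+\sum_{s\text{ exit}}f_s(z|_{S_s},r^s)\Big\}.\tag{2}$$
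Here $z\in\prod_{v\in P\cup N_t}Y_v$ extends $\pi$. The *local load* $\ell_v^*$ is $\ell_v^{P\cup N_t}$ for $v\in P$ and $\ell_v^P$ for $v\in S_t$. The shares $r_v^*,r_v^s\in\Lambda$ satisfy
$$r_v^*+\sum_{s:\,v\in S_s}r_v^s=\begin{cases}\theta_v,&v\in P\cap W,\\ r_v,&v\in S_t.\end{cases}$$
We call the terms of the first sum in (2) *local*. The operator $C_Q$ is monotone. It preserves regularity, because a change in $r$ can be absorbed by an equal total change in the shares.

Models $\omega_s=(X_s,\xi_s)$ at the exits have a *union* $\omega$ at $t$. Its set is $(P\cap W)\cup\bigcup_sX_s$, which is admissible, and its fixed values come from the $\xi_s$ and the singletons $Y_v$. Applying (1) at each vertex of $(P\cap W)\cup S_t$ gives
$$C_Q\big((f_{\omega_s})_s\big)=f_\omega.\tag{3}$$

In what follows, $K$ is a positive integer.

**Lemma 15** (Truncation). *Let $Q=\{t\}$, and let $\omega$ be the union of models $\omega_s$ at the children of $t$. For a finite set $D$ of children, let $\omega^D$ be the union obtained after replacing $\omega_s$ by the null model for all $s\notin D$. Then $K\wedge f_{\omega^D}\to K\wedge f_\omega$ uniformly as $D$ increases.*

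*Proof.* It suffices to fix a state. By (1), the shares of null models can be added to the local shares without increasing the cost. Thus $f_{\omega^D}$ is given by (2) with the terms and shares for $s\notin D$ omitted.

Given a choice in (2) for $\omega$, move the shares of all $s\notin D$ into the local shares. This adds at most $\sum_vM_v\sum_{s\notin D}r_v^s$, which tends to $0$. Hence $\limsup f_{\omega^D}\le f_\omega$.

For the other direction, fix one of the finitely many vectors $z$ in (2), and put $m_s=f_{\omega_s}(z|_{S_s},0)$. If $\sum_sm_s<\infty$, any choice for $\omega^D$ using $z$ extends to one for $\omega$ at an extra cost $\sum_{s\notin D}m_s\to0$. If $\sum_sm_s=\infty$, regularity shows that any such choice costs at least
$$\sum_{s\in D}m_s-\sum_{v\in B_t\cup S_t}M_v\theta_v,$$
which tends to infinity. $\square$

**Lemma 16** (Gluing). *Partition $\{t:t\ge u\}$ into pieces $Q_t$, indexed by the set $T^*$ of their least nodes. Let $H\subseteq W$ be a set all of whose neighbours $w$ have $|Y_w|=1$. Suppose that no vertex of $W\setminus H$ belongs to $S_t$ for infinitely many $t\in T^*$ on one branch. The loads on $H$ are fixed, so we may define*
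$$f_t^0(\pi,r)=K\wedge\sum_{v\in S_t\cap H}\rho_v(\pi_v,\ell_v^{V_t}-r_v).$$
*For $t\in T^*$, let $\mathcal G_t$ be a set of regular functions bounded by $K$ that contains $f_t^0$ and is closed under uniform limits. Suppose these sets are stable, meaning that $K\wedge C_{Q_t}f\in\mathcal G_t$ whenever $f_s\in\mathcal G_s$ for every exit $s$ of $Q_t$. Then some member of $\mathcal G_u$ is at least $K\wedge f_\omega$, where $\omega$ is the full model at $u$.*

*Proof.* Consider the families $f=(f_t)_{t\in T^*}$ with $f_t\in\mathcal G_t$ and $f_t^0\le f_t\le K\wedge C_{Q_t}f$. By (1), $f^0$ is such a family. The supremum of a chain of them is a uniform limit at each $t$, so it is again such a family. Let $f$ be maximal, by Zorn's lemma. Stability and monotonicity give $f_t=K\wedge C_{Q_t}f$ for all $t$.

Fix $\sigma=(\pi,r)$ with $f_u(\sigma)<K$, and let $0<\delta<K-f_u(\sigma)$. The pieces form a tree. Starting from $u$, choose near-minimizers in (2) level by level. This produces a configuration $z$ of $\omega$ and states $\sigma_t=(z|_{S_t},r^t)$ such that, for every $n$,
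$$\sum_vL_n(v)+\sum_{t\text{ at level }n}f_t(\sigma_t)\le f_u(\sigma)+\delta<K.\tag{4}$$
Here $L_n(v)$ is the sum of the local terms of $v$ in pieces of level less than $n$. Inequality (4) also ensures inductively that the cap $K$ is never active.

Let $E(v)$ be the term of $v$ in $E_\omega(z,r)$. If $v\notin H$, the nodes $t\in T^*$ with $v\in S_t$ contain no infinite chain. By well-founded induction, the local shares of $v$ add up to $\theta_v$, or to $r_v$ if $v\in S_u$. Its local loads add up to its load. Hence (1) gives $E(v)\le\lim_nL_n(v)$.

If $v\in H$ and $n$ is large, (1) gives
$$E(v)\le L_n(v)+\sum_{t\text{ at level }n,\ v\in S_t}\rho_v(z_v,\ell_v^{V_t}-r_v^t).$$
Since $f_t^0(\sigma_t)\le f_t(\sigma_t)<K$, the sums on the right, added over $v\in H$, are at most the second sum in (4). Letting $n\to\infty$, we see that $\sum E(v)\le f_u(\sigma)+\delta$ over every finite set of vertices. Thus $f_\omega(\sigma)\le f_u(\sigma)+\delta$, and $\delta$ was arbitrarily small. $\square$

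### 3.3 Dominating Vertices

Lemmas 15 and 16 suffice when no vertex persists. Otherwise we must approximate infinite pieces by finite models. We will do this for the two sides separately and combine the results by the next lemma.

**Lemma 17** (Exchange). *Let $(x',y')$ and $(x'',y'')$ be configurations of a model, both of finite cost for the same $r$. If the vertices at which they differ induce a rayless subgraph of $\Gamma$, then*
$$E(x',y'')+E(x'',y')=E(x',y')+E(x'',y'').$$

*Proof.* We first prove a conservation law. Let $\phi$ be an antisymmetric real function on the oriented edges of a rayless graph. Suppose $\sum_w\phi_{vw}^-<\infty$ for every $v$, and suppose the numbers $d_v=\sum_w\phi_{vw}\in(-\infty,\infty]$ satisfy $\sum_vd_v^-<\infty$. We claim that $\sum_vd_v=0$.

This is clear for finite graphs. Otherwise use induction on rank, and let $D$ be the finite set from Theorem 6. For $v\notin D$, put $m_v=\sum_{w\in D}\phi_{vw}$. By antisymmetry,
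$$\sum_{v\notin D,\,w\in D}\phi_{vw}^+<\infty.$$
So the numbers $d_v-m_v$ have summable negative parts. Induction on the components outside $D$ gives $\sum_{v\notin D}(d_v-m_v)=0$, with absolute convergence. Hence the $m_v$ have summable negative parts, and $\phi$ is absolutely summable on the edges meeting $D$. Finally,
$$\sum_{v\notin D}d_v=\sum_{v\notin D}m_v=-\sum_{w\in D}d_w,$$
which proves the claim.

Now write $z'=(x',y')$ and $z''=(x'',y'')$, and ignore edges with both ends in $N_t$. Put
$$\phi_{vw}=\big(\alpha_v(z_v')-\alpha_v(z_v'')\big)\,a_{vw}\,(z_w''-z_w').$$
This is antisymmetric, because $\alpha$ has slope $1$ on rows and $-1$ on columns. It is supported on the subgraph where the configurations differ.

At a vertex $v$ of that subgraph we may assume, by symmetry, that $\alpha_v(z_v')>\alpha_v(z_v'')$. Finiteness of the cost then makes the load of $z'$ on $v$ finite, so $\sum_w\phi_{vw}^-<\infty$. For real $e$ we have $\rho_v(\tau,e)=\alpha_v(\tau)e+M_ve^-$. It follows that the two terms of $v$ on the left of the desired identity equal its two terms on the right plus $d_v$. This remains true if the load of $z''$ is infinite, since both sides are then infinite. At all other vertices the terms on the two sides agree.

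Since costs are non-negative, $\sum_vd_v^-\le E(z')+E(z'')<\infty$. The claim now applies. $\square$

Call a branch a *$W$-branch* if $V_s\cap W\neq\varnothing$ for every node $s$ on it.

**Lemma 18** (Finite Approximation). *Consider a game with $W\subseteq V_t\cup N_t$ and $Y_v=Z_v$ on $W$. Suppose that its full model $\omega$ at $t$ has a configuration $z^\circ$ of finite cost, and that no row persists on a $W$-branch. Then for every $K$ and $\delta>0$ there is a finite model $\omega'$ at $t$ with*
$$K\wedge f_\omega\le f_{\omega'}+\delta.$$
*In a fine layout, the same holds with columns in place of rows.*

*Proof.* For fine layouts the argument is symmetric in the two sides, so we prove only the first statement. Assume $\delta<1$.

Consider three auxiliary games with the same set $W$. In the first, only columns of $W$ may deviate from $z^\circ$. In the second, only rows of $W$ may deviate. In the third, no vertex may deviate. Denote the profiles of a model $\mu$ in these games by $p_\mu$, $q_\mu$ and $e_\mu$.

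For $s\ge t$, let $p_s$ and $e_s$ be the first and third profiles of the full model at $s$. Define $q_s$ in the same way from the second game, but take the infimum only over *tame* configurations. These are the configurations for which no ray in $\Gamma[V_s]$ has all its rows deviating from $z^\circ$. The function $e_t$ is bounded, and we fix an integer $K'>K+\max e_t+1$.

We apply Lemma 16 to the first game, with cap $K'$ and $H=W\cap J$. The pieces are the single nodes $s$ with $V_s\cap W\ne\varnothing$, together with the maximal subtrees formed by the other nodes. Let $\mathcal G_s$ consist of the regular functions $f\le K'$ such that, for every $\gamma>0$, some finite model $\mu$ at $s$ satisfies
$$f\le p_\mu+\gamma,\qquad K'\wedge q_s\le q_\mu+\gamma,\qquad K'\wedge e_\mu\le e_s+\gamma.\tag{5}$$
These sets are closed under uniform limits.

*The initial functions.* Choose a finite admissible $X\subseteq W\cap V_s$ such that the regrets of $z^\circ$ on $(W\cap V_s)\setminus X$ sum to less than $\gamma/2$. There are finitely many configurations $z$ that deviate from $z^\circ$ only on rows of $X\cup S_s$, and all are tame. In a fine layout, add finitely many columns of $W\cap V_s$ to $X$ so that each such $z$ satisfies
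$$R_{X\cap J}(z)\ge \big(K'\wedge R_{W\cap V_s\cap J}(z)\big)-\gamma/2.$$
In a coarse layout no addition is needed. There $S_s$ contains no rows, and the columns in $V_s$ of a row of $X$ already lie in $X$.

Let $\mu$ be the model with set $X$ and fixed values $z^\circ$. Rows outside $X$ have the same regret in each such $z$ as in $z^\circ$. So the second inequality in (5) holds. Also $f_s^0\le p_\mu$ and $e_\mu\le e_s$. Thus $f_s^0\in\mathcal G_s$.

*Stability.* If $V_s\cap W=\varnothing$, the full model is finite and witnesses (5). Otherwise the piece is $\{s\}$. Take functions $f_{s'}\in\mathcal G_{s'}$ at its children, choose models witnessing (5) with small total error, and let $\mu$ be their union.

By (3), $e_s=C_{\{s\}}((e_{s'})_{s'})$. We also have $q_s\le C_{\{s\}}((q_{s'})_{s'})$. Indeed, every ray in $\Gamma[V_s]$ has a tail in a single $V_{s'}$, so tame configurations at the children combine to a tame configuration at $s$. Using (3) again, $\mu$ satisfies (5) for $K'\wedge C_{\{s\}}f$ with small error. Lemma 15, applied in all three games, replaces $\mu$ by a finite model with a small additional error.

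*Combining the two sides.* Put $\gamma=\delta/4$. Lemma 16 and (5) give a finite model $\omega'$ at $t$ with
$$K'\wedge p_t\le p_{\omega'}+\gamma,\qquad K'\wedge q_t\le q_{\omega'}+\gamma,\qquad e_{\omega'}\le e_t+\gamma.$$
Let $\sigma=(\pi,r)$ be a state of the original game with $f_{\omega'}(\sigma)<K$. Obtain $\sigma^J$ by resetting the row entries of $\pi$ to $z^\circ$, and $\sigma^I$ by resetting its column entries. Apply Lemma 17 in $\omega'$ to a minimizer for $\sigma$ and the unique configuration of $\omega'$ in the third game. They differ at finitely many vertices, so
$$p_{\omega'}(\sigma^J)+q_{\omega'}(\sigma^I)\le f_{\omega'}(\sigma)+e_t(r)+\gamma<K'-\gamma.$$
The caps are therefore inactive, and
$$p_t(\sigma^J)+q_t(\sigma^I)\le f_{\omega'}(\sigma)+e_t(r)+3\gamma.$$

Choose configurations $(x,y^\circ)$ and $(x^\circ,y)$ of $\omega$, the latter tame, that attain the left side within $\gamma$. By tameness, the vertices where they differ induce a rayless graph. Lemma 17 gives
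$$E_\omega((x,y),r)+e_t(r)\le f_{\omega'}(\sigma)+e_t(r)+4\gamma.$$
Since $(x,y)$ agrees with $\pi$ on $S_t$, we conclude that $f_\omega(\sigma)\le f_{\omega'}(\sigma)+\delta$. $\square$

*Proof of Proposition 14.* Fix an integer $K>\eta$. Call a problem *bad* if its value exceeds $\eta$.

Given a problem $(u,W,\zeta)$, consider the game with $Y_v=Z_v$ on $W$ and $Y_v=\{\zeta_v\}$ elsewhere. Let $\mathcal G_t$ consist of the regular functions $f\le K$ such that, for every $\gamma>0$, some finite model $\mu$ at $t$ satisfies $f\le f_\mu+\gamma$. These sets contain $0$ and are closed under uniform limits. Since $S_u=\varnothing$, the profile of a finite model at $u$ is the value of a finite problem. Thus every member of $\mathcal G_u$ is at most $\eta$. If Lemma 16 applies with $H=\varnothing$, the problem is not bad.

Suppose first that no vertex persists. Take $W=V$, use single nodes as pieces, and allow only models with $\xi=0$ in the definition of $\mathcal G_t$. Stability follows from (3) and Lemma 15. This proves the second assertion.

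In general, suppose $(u,W,\zeta)$ is bad. Define pieces recursively, starting at $u$ and continuing at the exits.

- If $S_t=\varnothing$, let $Q_t=\{t\}$.
- Otherwise choose $v_t\in S_t$ in the lowest possible block, and let $Q_t=\{s\ge t:v_t\in N_s\}$.

Along a branch the vertices $v_t$ are distinct. If some $w$ belonged to $S_t$ for infinitely many of these $t$, infinitely many $v_t$ would lie in the blocks at or below that of $w$. This is impossible. So the only hypothesis of Lemma 16 that can fail is stability, and it fails at some $t$.

Choose functions at the exits of $Q_t$ that witness this failure. Choose finite models witnessing their membership in the sets $\mathcal G_s$, with sufficiently small total error, and let $\omega=(W',\xi)$ be their union. By (3), there is $\delta>0$ such that
$$\text{no finite model }\omega'\text{ at }t\text{ satisfies }K\wedge f_\omega\le f_{\omega'}+\delta.\tag{6}$$
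In particular, $W'$ is infinite. Lemma 15 shows that $S_t\ne\varnothing$.

Every $W'$-branch eventually stays in $Q_t$, because $W'$ has only finitely many vertices above each exit. Thus $v_t$ persists on every $W'$-branch. By Lemma 13, no vertex from the other side persists on any of them.

Now $\omega$ is the full model of the game with set $W'\cup S_t$ and fixed values $\xi$ on $V_t\setminus W'$ and $\zeta$ on $N_t\setminus S_t$. By Lemma 18 and (6), it has no configuration of finite cost.

Let $\zeta'\in Z$ take these fixed values and be neutral on $S_t$. Then $(t,W',\zeta')$ is a problem. Indeed, in a coarse layout the blocks from $u$ to $t$ lie in $W$, so $N_t\subseteq N_u\cup S_t$. A neutral vertex $v\in S_t$ contributes at most $M_v\theta_v$ to the cost. Hence this problem has infinite value, and it is bad.

Iterating gives bad problems $(u_k,W_k,\zeta_k)$ and vertices $v_k$ such that
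$$W_k\subseteq W_{k-1}\cap V_{u_k},\qquad v_k\in W_{k-1}\cap N_{u_k},$$
and $v_k$ persists on every $W_k$-branch. The $v_k$ are distinct. Since $v_k\in V_{u_{k-1}}$ lies in a block strictly below $u_k$, we have $u_{k-1}<u_k$. Every $W_k$ is non-empty, so the branch through the nodes $u_k$ is a $W_k$-branch for all $k$. Infinitely many vertices persist on it, contradicting Lemma 13. Therefore no problem is bad, and we take $W=V$. $\square$

### 3.4 Complementary Solutions

*Proof of Theorem 12.* Use a fine layout under Assumption 3a), and a coarse layout under b) or c).

*Value sets.* In case i), put $Z_j^-=F\cap[0,g_j]$, $Z_i^-=G\cap[0,h_i]$ and $\eta=0$.

In case ii), assume $\varepsilon\le1$, put $\eta=\varepsilon/4$, and choose $\varepsilon_v>0$ with $\sum_v\theta_v\varepsilon_v\le\eta$. By compactness, there is a finite set $Z_j^-\subseteq F\cap[0,g_j]$ to which each element of $F\cap[0,g_j]$ can be rounded up by at most $\varepsilon_j$. Choose $Z_i^-\subseteq G\cap[0,h_i]$ similarly for rounding down by at most $\varepsilon_i$. Include $0$ in all these sets.

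For each row $i$, fix a column $j(i)$ with $a_{ij(i)}>0$. Put $Z_v=Z_v^-\cup\{M_v\}$, where the $M_v$ are integers satisfying
$$M_j>g_j+1+1/c_j,\qquad M_i>h_i+(c_{j(i)}+1)/a_{ij(i)}.$$
In case ii) we will require them to be larger still.

*Finite problems.* Let $(u,W,\zeta)$ be a finite problem, and put $\theta_v'=\theta_v-\ell_v^{V\setminus W}(\zeta)$ for $v\in W$. Assign values as follows.

- A column with $\theta_j'\le0$ receives $M_j$.
- A row that meets such a column, or has $\theta_i'\le0$, receives $0$.
- Any other row with no column in $W$ receives $M_i$.

These vertices have zero regret, whatever values the others take. Let $U$ and $L$ be the remaining columns and rows of $W$. None of them has a neighbour $w$ fixed at $M_w$, because $M_j>g_j$ and $M_i>h_i$. Thus the numbers $\theta_v'$ on $L\cup U$ are the data of a residual pair.

In a coarse layout, $L=I(U)$. Indeed, the columns of a row of $W$ lie in $W\cup N_u$, and those in $N_u$ are fixed at $M_j$. Conversely, a row supported in $U$ lies in the block of one of its columns. If moreover $u$ is the root and $\zeta=0$, the residual pair is the truncation at $U$.

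Assumption 3 therefore supplies optimal solutions in $F$ and $G$ for all the finite problems required by Proposition 14. They satisfy $x_j\le g_j$ and $y_i\le h_i$. Rounding them into the sets $Z_v^-$ preserves feasibility and creates a gap of at most $\eta$. Hence these problems have value at most $\eta$.

By Proposition 14, there is $z=(x,y)\in Z$ with $R_V(z)=0$ in case i), and with $R_V(z)<\varepsilon/2$ in case ii).

*The values $M_v$ are not used.* If $x_j=M_j$, the regrets of $j$ and its rows add up to at least
$$M_j(c_j-\ell_j)^++(M_j-g_j)\ell_j\ge(M_j-g_j)c_j>1,$$
which is impossible. Thus $x_j\in Z_j^-$, and the excess $o_j=(\ell_j-c_j)^+$ is at most $1/(M_j-g_j)\le1$. It follows that $y_i\le(c_{j(i)}+1)/a_{ij(i)}<M_i$. So $y_i\in Z_i^-$, and the deficit $d_i=(b_i-\ell_i)^+$ is at most $1/(M_i-h_i)$.

In case i), zero regret now means that the pair is feasible and has zero gap.

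*Feasibility in case ii).* The load on a vertex of finite degree has only finitely many possible values, independent of the $M_v$. We can therefore choose the $M_v$ so large that the excess or deficit vanishes at every such vertex, and
$$\sum_jg_jo_j+\sum_i\frac{c_{j(i)}}{a_{ij(i)}}\,d_i<\varepsilon/2.\tag{7}$$
Put
$$\Delta^+=\sum_jx_j(c_j-\ell_j)^++\sum_iy_i(\ell_i-b_i)^+.$$
Initially $\Delta^+\le R_V(z)<\varepsilon/2$.

First multiply $y_i$ by $\inf(\{1\}\cup\{c_j/\ell_j:a_{ij}>0,\ o_j>0\})$. This makes $y$ feasible. If $y_i$ decreases by $w_i$, then $b_i\le g_ja_{ij}$ gives
$$\sum_ib_iw_i\le\sum_{j:\,o_j>0}\frac{o_j}{\ell_j}\sum_{i:\,a_{ij}>0}b_iy_i\le\sum_jg_jo_j.$$
The column terms of $\Delta^+$ increase by at most $\sum_iw_i\big(b_i+(\ell_i-b_i)^+\big)$, and the row terms decrease by $\sum_iw_i(\ell_i-b_i)^+$. So $\Delta^+$ increases by at most the first sum in (7).

Next, for every row $i$, add $d_i/a_{ij(i)}$ to $x_{j(i)}$. Each coordinate remains finite by (7), and $x$ becomes feasible. Since $y$ is feasible, raising $x_j$ by one unit increases $\Delta^+$ by at most $c_j$. So the total increase is at most the second sum in (7).

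The first adjustment occurs only if some column is infinite, when $G=\mathbb R$. The second occurs only if some row is infinite, when $F=\mathbb R$. The final pair lies in $F^J\times G^I$ and has $\Delta=\Delta^+<\varepsilon$. $\square$

**Corollary 19.** *Every countable pair satisfying Assumptions 1 and 2 has feasible solutions with arbitrarily small gap. In particular, $(P)$ and $(D)$ have the same optimal value.*

*Proof.* Take $F=G=\mathbb R$ in Theorem 12 ii), and apply Lemma 7. $\square$

Theorem 4 also follows. Under its hypotheses each component of $\Gamma$ is countable and satisfies Assumptions 1, 2 and 3c). No final adjustment occurs in the proof above, so the resulting pairs lie in the compact set $\prod_j(F\cap[0,g_j])\times\prod_i(G\cap[0,h_i])$. All loads are continuous. Thus, on each component, a limit point as $\varepsilon\to0$ is CS optimal.

## 4 Application to Unimodular Matrices and Hypergraphs

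An infinite matrix is *totally unimodular* if every finite square submatrix has determinant $0$ or $\pm1$. For such matrices the second half of Assumption 1 follows from the first. The obstruction in the proof is a three-path configuration of the kind studied by Truemper [18].

**Theorem 20.** *Let $A\geq 0$ be totally unimodular, of any size and with no zero row, and suppose that $\Gamma$ contains no subdivision of $K_{\aleph_0}$. For all positive integral $b$ and $c$ satisfying Assumption 2, there is an integral CS optimal pair.*

*Proof.* Finite totally unimodular programs with integral data have integral optimal solutions [10]. So Assumption 3a) holds with $F=G=\mathbb Z$. Each ray has finitely many dominating vertices, and it remains to show that a row $u$ and a column $v$ cannot dominate the same ray.

Suppose they do. By repeatedly choosing shortest paths, we find infinitely many internally disjoint $u$–$v$ paths, each induced in $\Gamma-uv$. By Ramsey's theorem, we may assume that their interiors $P_1,P_2,\ldots$ are either pairwise adjacent or pairwise non-adjacent.

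In the first case, take a ray passing through $P_1,P_2,\ldots$ in order. Each $P_k$ is finite, so it contains a vertex with neighbours in infinitely many $P_m$. That vertex dominates the ray. This gives infinitely many dominating vertices, a contradiction.

In the second case, each interior has some number $m$ of rows and the same number of columns. They form a bidiagonal matrix of determinant $1$, whose inverse has corner entry $(-1)^{m-1}$. Choose three interiors for which $m$ has the same parity, and take the submatrix on these interiors together with $u$ and $v$. By the Schur complement formula, its determinant is $\pm(a_{uv}\pm3)$. This has absolute value at least $2$, again a contradiction.

Assumption 1 therefore holds, and Theorem 12 i) applies. $\square$

Theorem 20 covers, for instance, every such system whose support graph is planar, with no restriction on degrees. Example 8 shows that it fails without the hypothesis on $\Gamma$.

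Our last application does not require total unimodularity. Aharoni [2, Problem 6.7] asked whether König's property passes from the finite subhypergraphs of a hypergraph to the whole. Kaufmann and van der Zypen [13] gave a counterexample with infinite edges. For finite edges, we obtain a positive answer whenever the incidence graph has no subdivided infinite clique.

**Corollary 21.** *Let $\mathcal H$ be a hypergraph of any cardinality with finite non-empty edges, whose incidence graph contains no subdivision of $K_{\aleph_0}$. Suppose that, for every finite vertex set $U$, the edges contained in $U$ have equal matching and vertex cover numbers. Then $\mathcal H$ has a matching and a vertex cover that consists of exactly one vertex from each edge of the matching.*

*Proof.* Let $A$ be the edge-vertex incidence matrix, and take $b=c=\mathbf 1$ and $F=G=\mathbb Z$. Rows have finite degree and dominate no ray, so Assumption 1 holds. Assumption 2 is immediate. Positive residual costs are integers at most $1$, so every residual pair with $L=I(U)$ is a truncation. The hypothesis therefore gives Assumption 3b).

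Take the integral CS optimal pair from Theorem 12 i). The support of $y$ is a matching and the support of $x$ is a vertex cover. Complementary slackness says that each matching edge contains exactly one cover vertex, and that each cover vertex lies in a matching edge. $\square$
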